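# Piecewise Constant Prediction by Sampling One Bit per Block

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the minimax theorem of Ordentlich, Weinberger and Wu on piecewise constant prediction under Hamming loss. One bit is sampled from each block, and Jensen's inequality is applied twice. The same argument proves their theorem on logarithmic loss, and determines the exact minimax redundancy and a strategy attaining it, which they left open.**

## I. Introduction

A predictor reads a binary sequence $x^n=x_1\cdots x_n$ and announces, before each bit, a probability $p$ that the bit is 1. If the bit is $a$, it pays $\ell(p,a)$. For Hamming loss, $\ell(p,a)=|p-a|$. For logarithmic loss, which models data compression, $\ell(p,1)=-\log p$ and $\ell(p,0)=-\log(1-p)$. The *regret* (or *redundancy*, for logarithmic loss) is the total loss minus the *Bayes envelope*, the loss of the best constant prediction in hindsight. The *minimax regret* is the smallest worst-case regret that a strategy can guarantee.

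Suppose now that $n=mT$, and that the prediction may change only at the start of each of the $m$ blocks of length $T$. By using only the blocks $0^T$ and $1^T$, an adversary turns this game into the ordinary $m$-round game with all losses multiplied by $T$. Can the adversary gain anything from mixed blocks?

For $T=1$, minimax strategies were found by Cover [2] for Hamming loss and by Shtarkov [3] for logarithmic loss, where the Krichevskii–Trofimov (KT) estimator [4] is optimal up to an additive constant. Ordentlich, Weinberger and Wu [1] studied general $T$ and proved two minimax theorems. The first says that, under Hamming loss, mixed blocks are useless to the adversary from every position of the game. Its proof is a backward induction that solves a one-block game at each step, while maintaining three auxiliary properties of the value function: dependence on counts only, convexity, and a Lipschitz bound. The second says that the minimax redundancy is $\frac T2\log n+O(1)$, and that the add-$\frac T2$ estimator achieves this. Its proof is a separate induction, based on two monotonicity claims whose proofs are omitted. We know of no later proof of either theorem.

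We replace both inductions by one construction: draw a random bit from each past block, give these bits to an ordinary predictor, and announce its mean prediction. The devices involved are not new. The closest precedent is the randomized rounding argument of Gravin, Peres and Sivan [5, Appendix A], which shows that gains in $\{0,1\}$ are as hard as gains in $[0,1]$ in prediction with expert advice; they point to a similar result of Luo and Schapire [6]. For Hamming loss, our proof is that argument applied to block averages. Sampling one round per block is also used in learning with switching costs, for example in [7], and regret rates for blocks of unequal lengths are obtained in [8]. Our contribution is to observe that rounding proves the first theorem of [1] outright, that it works equally well for logarithmic loss, and that it turns the KT estimator into exactly the add-$\frac T2$ estimator.

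In Section II we prove [1, Theorem 1] and its corollary, for both losses at once. In Section III we deduce [1, Theorem 2] with explicit constants, and give the exact minimax redundancy. The only outside facts used are Jensen's inequality and, in Section III, Stirling's bounds. The results of [1] on average redundancy concern a different problem and are not revisited.

Throughout, logarithms are to base 2, $0^0=1$, $0\cdot\infty=0$, and $n_1(\mathbf y)$ is the number of ones in $\mathbf y$. A piecewise constant strategy $p$ for $r$ blocks is a list of functions $p_i:\{0,1\}^{(i-1)T}\to[0,1]$, $1\le i\le r$. Its loss on $\mathbf y\in\{0,1\}^{rT}$ is

$$\mathcal L(p,\mathbf y)=\sum_{i=1}^r\sum_{j=1}^T\ell\big(p_i(y^{(i-1)T}),\,y_{(i-1)T+j}\big).$$

The set of these strategies is $\mathcal P_{T,rT}$, so that $\mathcal P_{1,r}$ consists of the ordinary $r$-round strategies. These sets are compact and the losses are continuous as maps into $[0,\infty]$, so all minima below are attained. The Bayes envelope of a sequence of length $n$ with $s$ ones is $B(s)=n\beta(s/n)$, where $\beta(\theta)$ is $\min(\theta,1-\theta)$ for Hamming loss and the binary entropy $h(\theta)$ for logarithmic loss. In both cases, *$\ell(\cdot,a)$ is convex on $[0,1]$ and $B$ is concave on $[0,n]$.*

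## II. Minimax prediction by sampling

Fix either loss and the horizon $n=mT$. For $0\le k\le m$ and an arbitrary prefix $x^{kT}$, the value of the remaining game is defined in [1] as

$$R_{k,T}(x^{kT})=\min_{p\in\mathcal P_{T,(m-k)T}}\ \max_{\mathbf y\in\{0,1\}^{(m-k)T}}\Big\{\mathcal L(p,\mathbf y)-B\big(n_1(x^{kT})+n_1(\mathbf y)\big)\Big\}.$$

Let $R'_{k,T}(x^{kT})$ be the same quantity with $\mathbf y$ restricted to $\{0^T,1^T\}^{m-k}$. The minimax regret of the whole game is $R_T(n)=R_{0,T}$. For Hamming loss, the next two statements are Theorem 1 and Corollary 1 of [1].

**Theorem 1.** *Under either loss, $R_{k,T}(x^{kT})=R'_{k,T}(x^{kT})$ for every $0\le k\le m$ and every binary prefix $x^{kT}$.*

**Corollary 1.** *Under either loss, $R_T(mT)=TR_1(m)$.*

Put $r=m-k$ and $\Phi(s)=B(n_1(x^{kT})+s)$, a concave function on $[0,rT]$. A restricted sequence $\mathbf y$ is obtained by repeating each bit of some $z^r\in\{0,1\}^r$ exactly $T$ times. On such sequences, a piecewise constant strategy is just an ordinary strategy for $z^r$ that pays each loss $T$ times. Thus the definition of $R'_{k,T}$ reads

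$$R'_{k,T}(x^{kT})=\min_{q\in\mathcal P_{1,r}}\ \max_{z^r}\big\{T\mathcal L(q,z^r)-\Phi(Tn_1(z^r))\big\}.\tag{1}$$

When $k=0$ we have $\Phi(Ts)=Tm\beta(s/m)$, so the expression in braces is $T$ times the regret of $q$ on $z^m$. Hence $R'_{0,T}=TR_1(m)$, and the corollary is the case $k=0$ of the theorem.

*Proof of Theorem 1:* Restricting $\mathbf y$ cannot increase the maximum, so $R'_{k,T}\le R_{k,T}$.

For the converse, take any $q\in\mathcal P_{1,r}$. Given $\mathbf y\in\{0,1\}^{rT}$, let $Z_i$ be the bit at a uniformly random position of its $i$-th block, the positions being chosen independently. Define

$$\bar q_i=E\,q_i(Z^{i-1}).\tag{2}$$

This number depends only on the first $i-1$ blocks of $\mathbf y$, so (2) defines a strategy $\bar q\in\mathcal P_{T,rT}$. Its loss on block $i$ is

$$T\,E\,\ell(\bar q_i,Z_i)\le T\,E\,\ell\big(q_i(Z^{i-1}),Z_i\big),\tag{3}$$

by Jensen's inequality, since $\ell(\cdot,a)$ is convex and $Z_i$ is independent of $Z^{i-1}$. Also $E[Tn_1(Z^r)]=n_1(\mathbf y)$ and $\Phi$ is concave, so Jensen's inequality gives

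$$\Phi(n_1(\mathbf y))\ge E\,\Phi(Tn_1(Z^r)).\tag{4}$$

Sum (3) over $i$, subtract (4), and bound the expectation by a maximum. For every $\mathbf y$, we obtain

$$\mathcal L(\bar q,\mathbf y)-\Phi(n_1(\mathbf y))\le\max_{z^r}\big\{T\mathcal L(q,z^r)-\Phi(Tn_1(z^r))\big\}.\tag{5}$$

Taking $q$ to be a minimizer in (1) gives $R_{k,T}\le R'_{k,T}$. □

Although the proof does not need the optimal $q$, Cover's construction [2] supplies it for Hamming loss, and thereby recovers the explicit formulas of [1]. Let $U_1,\dots,U_r$ be independent fair bits, and set

$$V(z^i)=\tfrac1T\,E\,\Phi\big(Tn_1(z^iU_{i+1}\cdots U_r)\big),\qquad q_i(z^{i-1})=\tfrac12\big[1+V(z^{i-1}0)-V(z^{i-1}1)\big].$$

Here $q_i\in[0,1]$ because $B$ is 1-Lipschitz. Since $V(z^{i-1})$ is the average of $V(z^{i-1}0)$ and $V(z^{i-1}1)$, the loss of $q$ in round $i$ is $\frac12+V(z^i)-V(z^{i-1})$. The expression in braces in (1) therefore equals $rT/2-TV(\emptyset)$ for every $z^r$. For any other strategy, that expression has this same mean under uniform $z^r$. So $q$ is optimal, $\bar q$ is minimax, and

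$$R_{k,T}(x^{kT})=\frac{rT}{2}-E\,B\big(n_1(x^{kT})+Tn_1(U^r)\big).$$

This solves the recursion [1, Eq. (5)], and $\bar q_1=q_1$ is the prediction that [1, Eq. (4)] prescribes after $x^{kT}$.

## III. Minimax data compression by sampling

We now take logarithmic loss and, as in [1], write $\tilde R_T(n)$ for the minimax redundancy. Let $\rho_T(n)$ be the worst-case redundancy of the add-$\frac T2$ estimator

$$p_i(x^{(i-1)T})=\frac{n_1(x^{(i-1)T})+T/2}{iT},\qquad 1\le i\le m.\tag{6}$$

The following is [1, Theorem 2], with the dependence on $T$ made explicit.

**Theorem 2.** *For all positive integers $m$ and $T$, with $n=mT$,*

$$\frac T2\log\frac nT\ \le\ \tilde R_T(n)\ \le\ \rho_T(n)\ \le\ \frac T2\log\frac nT+T.\tag{7}$$

*In particular, for fixed $T$, both $\tilde R_T(n)$ and $\rho_T(n)$ equal $\frac T2\log n+O(1)$.*

*Proof:* Let $q_i(z^{i-1})=(n_1(z^{i-1})+\frac12)/i$ be the KT estimator. When we sample from $x^n$, we have $E\,n_1(Z^{i-1})=n_1(x^{(i-1)T})/T$, so $\bar q$ is exactly (6). Hence (5), with $k=0$, gives $\rho_T(n)\le T\rho_1(m)$. Corollary 1 gives $\tilde R_T(n)=T\tilde R_1(m)$. It thus suffices to prove (7) for $T=1$.

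That case is classical (see [4], [9]), and we include the computation for completeness. Stirling's bounds state that $j!=s_j\sqrt j\,(j/e)^j$ with $\sqrt{2\pi}\le s_j\le e$ for all $j\ge1$. Consequently,

$$\prod_{j=0}^{a-1}\Big(j+\frac12\Big)=\frac{(2a)!}{4^a\,a!}=c_a\Big(\frac ae\Big)^a,$$

where $c_0=1$ and $c_a=\sqrt2\,s_{2a}/s_a\in[2\sqrt\pi/e,\ e/\sqrt\pi]$ for $a\ge1$. A sequence with $a$ ones and $b=m-a$ zeros has KT probability $c_ac_b(a/e)^a(b/e)^b/m!$, while $2^{-mh(a/m)}=a^ab^b/m^m$. Its redundancy is therefore

$$\frac12\log m+\log\frac{s_m}{c_ac_b}.\tag{8}$$

The ratio $s_m/(c_ac_b)$ is always at least $\pi\sqrt{2\pi}/e^2>1$. Every strategy defines a probability distribution on $\{0,1\}^m$, and so gives some sequence at most its KT probability. Hence $\tilde R_1(m)\ge\frac12\log m$.

If $a,b\ge1$, the same ratio is at most $e^3/(4\pi)<2$. If $ab=0$, the Bayes envelope is zero and the KT probability is

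$$\prod_{j=1}^m\Big(1-\frac1{2j}\Big)\ge\frac12\prod_{j=2}^m\sqrt{1-\frac1j}=\frac1{2\sqrt m}.$$

Hence $\rho_1(m)\le\frac12\log m+1$. □

Since $T-\frac T2\log T\le1$ for every positive integer $T$, (7) implies the bound $\rho_T(n)\le\frac T2\log n+1$ of [1, Eq. (10)], and improves on it for $T\ge3$.

Finally, Corollary 1 gives the exact minimax redundancy. Let

$$C_m=\sum_{a=0}^m\binom ma\Big(\frac am\Big)^a\Big(1-\frac am\Big)^{m-a}.$$

Shtarkov's distribution [3], which gives $z^m$ the probability $2^{-mh(n_1(z^m)/m)}/C_m$, has redundancy $\log C_m$ on every sequence. It is minimax because no distribution exceeds it everywhere. Therefore

$$\tilde R_T(mT)=T\log C_m,$$

so the lower bound [1, Eq. (7)] is always an equality. By (5), this value is attained by the strategy (2) in which $q_i(z^{i-1})$ is the conditional probability of a 1 after $z^{i-1}$ under Shtarkov's distribution.
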